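\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ok}{^{\otimes k}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Threshold Energy and Weak Ergodicity Breaking in the Glassy Phase
of the Pure Spherical $p$-Spin Model from a Sharp Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $N\to\infty$ Langevin dynamics of the pure spherical $p$-spin
model, $p\ge3$, from a random start, at any fixed positive temperature below
the dynamical transition. Without any ansatz, we prove that the energy tends to
the threshold value, that the stationary regime has a marginal plateau, and
that the configuration at any fixed time is forgotten. The proof shows that a
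Cauchy--Schwarz bound expressing causality must be saturated. If one also
assumes the single-scale scenario of Cugliandolo and Kurchan, which we do not
prove, the case of equality gives the rest of their solution: the aging
functions, the exponent of the magnetization and the order parameter $P_d$.
Their ansatz for the response is not needed.
\end{abstract}

\newpage

A spin glass quenched to low temperature may relax more and more slowly and yet
leave every region it visits. Bouchaud called this weak ergodicity breaking
\cite{Bou}. Cugliandolo and Kurchan \cite{CK} found it in the spherical
$p$-spin model. Their calculation takes from numerics a division of time into
regimes, derives two integral equations for the aging regime, and solves them
with an ansatz relating response to correlation. Recent formal treatments still
start from assumptions on the time scales \cite{Lang}.

On the rigorous side, the dynamical equations are established
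\cite{BDG,DGM,Sel}, and their asymptotics are known for $p=2$ \cite{BDG2} and
at sufficiently high temperature \cite{DGM}. The closest result to ours is that
of Sellke \cite{Sel}, who obtained the threshold energy in the limit
$\beta\to\infty$. He combines an analysis of the diffusion near saddles with a
hardness theorem for Lipschitz algorithms \cite{HS}. Huang and Sellke also
showed that the dynamics does not find stable wells in bounded time \cite{HS2}.

The purpose of this paper is to obtain the solution from one inequality.
Causality bounds the energy of the slow part of the configuration on one side.
Local equilibrium bounds it on the other side by the same number. Equality then
fixes the plateau, and the formula for the extremal vectors is the aging
solution. We use neither the aging equations, nor the spectrum of the Hessian,
nor a hardness theorem.

Two ideas are borrowed. The control of the fluctuation-dissipation theorem
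(FDT) by entropy production is due to Cugliandolo, Dean and Kurchan \cite{CDK}.
Our inequality is a Hilbert space form of the algorithmic threshold, whose
value and whose picture of orthogonal increments come from
refs.~\cite{Sub,AMS,HS}.

Let $C(t,t')$ and $G(t,t')$ be the correlation and response functions at
$N=\infty$. Put
\[
k=p-1\ge2,\qquad \mu=\frac{p\beta^2}{2},\qquad
I^r(t)=r\int_0^t C^{r-1}(t,u)\,G(t,u)\,du .
\]
The energy per spin is ${\cal E}(t)=-\frac\beta2 I^p(t)$ \cite{CK,DS}, and the
magnetization is $M(t)=C(t,0)$. We work throughout in the low temperature
phase, $\mu>k^k/(k-1)^{k-1}$. Define $q$ (the largest root in $(0,1)$) and $x$ by
\begin{equation}
k\mu\,q^{k-1}(1-q)^2=1,\qquad x=\frac{(p-2)(1-q)}{q}.
\label{q}
\end{equation}

\noindent{\bf Theorem 1.} In this phase, as $t\to\infty$:

{\it i.} $C(t,t')$ and $G(t,t')$ tend to zero, uniformly for bounded $t'$.

{\it ii.} $C(t+\tau,t)\to c(\tau)$ and $G(t+\tau,t)\to-c'(\tau)$, locally
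uniformly in $\tau\ge0$, where $c$ decreases from $1$ to $q$. Thus the time
needed to fall to any level in $(0,q)$ is finite, but diverges with the age.

{\it iii.} ${\cal E}(t)\to{\cal E}_{th}=-\frac\beta2\,[1-(1-x)q^p]$.

{\it iv.} The distant past as a whole is remembered: the contribution of the
times $u\le t-L$ to $I^p(t)$ tends to $xq^p>0$ when $t\to\infty$ and then
$L\to\infty$.

\medskip

The other results of ref.~\cite{CK} rest on its scenario of a single aging
scale, which we state as follows. There are an increasing $C^1$ bijection $h$
of $[0,\infty)$ with $h'/h\to0$, a continuous function $\cC$ on $[0,1]$ with
$\cC(1)=1$, and an integrable function $\cG$, such that as $t\to\infty$
\begin{equation}
\begin{aligned}
&\sup_{0\le u\le t}\Big|C(t,u)-c(t-u)\,\cC\Big(\frac{h(u)}{h(t)}\Big)\Big|\to0,\\
&\int_0^tG(t,u)\,\psi\Big(\frac{h(u)}{h(t)}\Big)du\to
(1-q)\psi(1)+\int_0^1\cG(\lambda)\psi(\lambda)\,d\lambda
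\end{aligned}
\label{A}
\end{equation}
for every continuous $\psi$. Ref.~\cite{CK} has $h(t)=t$. We allow other clocks
because they have since been proposed \cite{AL}.

\medskip
\noindent{\bf Theorem 2.} If in addition (\ref{A}) holds, then for some $\nu>0$:

{\it v.} $\cC(\lambda)=\lambda^\nu$, and $\cG=xq\,\cC'$ almost everywhere. For
$h(t)=t$ this gives $C(t_w+\tau,t_w)=c(\tau)(1+\tau/t_w)^{-\nu}+o(1)$, so the
decay below the plateau takes a time proportional to $t_w$.

{\it vi.} $M(t)=h(t)^{-\nu+o(1)}$.

{\it vii.} For every integer $r\ge1$, $1-I^r(t)$ tends to the $r$-th moment of
$P_d=x\,\delta_0+(1-x)\,\delta_q$.

\medskip

We do not prove (\ref{A}). As in ref.~\cite{CK}, the value of $\nu$ is left
open, and we do not obtain the bound $\nu<1$ mentioned there without
derivation.

\vspace{0.5cm}

The Hamiltonian $H$ is the centred Gaussian field on the sphere $|s|^2=N$ with
covariance $\frac N2(s\cdot s'/N)^p$. The configuration $s(t)$ is the diffusion
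on the sphere with generator ${\cal L}=\Delta-\beta\nabla H\cdot\nabla$. Its
noise is the tangential part of $\sqrt2\,dB$, where $B$ is a standard Brownian
motion in $\mathbb R^N$. It starts from the uniform measure, which by isotropy
is equivalent to starting from $s_i(0)=1$.

With $\Sigma=k\mu\,C^{k-1}G$ and $z=1+\mu I^p$, the equations of
refs.~\cite{CK,CHS} read, for $t>t'$,
\begin{align}
\partial_tG(t,t')&=-z(t)G(t,t')+\int_{t'}^t\Sigma(t,u)G(u,t')\,du,
\label{G}\\
\partial_tC(t,t')&=-z(t)C(t,t')+\int_0^t\Sigma(t,u)C(u,t')\,du
+\mu\int_0^{t'}C^k(t,u)G(t',u)\,du .
\label{C}
\end{align}
Here $C$ is symmetric, $C(t,t)=G(t,t)=1$, and $G(t,t')=0$ for $t<t'$. We quote
three facts about the model, rescaled to our units. None concerns long times.

(F1) The equations have a unique solution, continuous on $t\ge t'$. It has
$G\ge0$, and $C$ is a positive semidefinite kernel with values in $[0,1]$
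\cite[Prop.~1.1]{DGM}.

(F2) For fixed $t\ge t'$, in probability, $s(t)\cdot s(t')/N\to C(t,t')$ and
$s(t)\cdot B(t')/N\to\sqrt2\int_0^{t'}G(t,u)\,du$ (refs.~\cite{BDG,DGM} and,
for the exact sphere, \cite[Sec.~4.2]{Sel}).

(F3) For some $K_0(p)$, with probability tending to one, $|H|\le K_0N$ and
$\|{\rm Hess}\,H\|_{op}\le K_0$ on the whole sphere
\cite[Props.~1.10, 1.11]{Sel}.

By (\ref{G}), $G$ is the fundamental solution of the linear equation
$y'=-zy+\int\Sigma y$. Solving (\ref{C}) from time $u$ onwards and dropping the
non-negative sources gives
\begin{equation}
G(t,u)\,C(u,t')\le C(t,t')\quad(t'\le u\le t),
\qquad\mbox{hence}\quad 0\le G\le C\le1 .
\label{pos}
\end{equation}

\vspace{0.5cm}

We first describe the geometry in which the threshold appears. Let $\cH$ be the
completion of the compactly supported $L^2$ functions on $[-\frac12,\infty)$ in
the Hilbert norm
\[
|f|^2=2\int_{-1/2}^\infty f^2+\mu\int_0^\infty\!\!\int_0^\infty
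f(u)\,C^k(u,v)\,f(v)\,du\,dv .
\]
The second term is non-negative by (F1). For $-\frac12\le t\le\infty$, let
$P_t$ be the orthogonal projection onto the functions supported before $t$. On
bounded intervals the norm is equivalent to that of $L^2$, so $P_t$ increases
from $0$ to $1$ and is strongly continuous.

We represent the configuration at time $t\ge0$ by
$\sigma_t(u)=G(t,\max(u,0))$, which lies in the range of $P_t$. Then
\[
\ip{\sigma_t}{\sigma_{t'}}=C(t,t').
\]
To see this, call the left side $D(t,t')$. By (\ref{G}), for $t>t'$,
\[
\partial_tD(t,t')=-z(t)D(t,t')+\int_0^t\Sigma(t,u)D(u,t')\,du
+\mu\int_0^{t'}C^k(t,u)G(t',u)\,du,
\]
and $\frac d{dt}D(t,t)$ is $2$ plus twice this right side at $t'=t$. The
function $C$ obeys the same two linear equations, the second being $0=2-2$ by
the definition of $z$. Since $D(0,0)=1$, Gronwall's lemma gives $D=C$.

Define $S:\cH\to\cH\ok$ by $Sf=\sqrt\mu\int_0^\infty f(u)\,\sigma_u\ok\,du$.
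Then
\begin{equation}
|f|^2=2\int f^2+|Sf|^2,\qquad SP_t=P_t\ok SP_t,\qquad
z(t)=1+p\sqrt\mu\,\ip{S\sigma_t}{\sigma_t\ok}.
\label{S}
\end{equation}
So $S$ is a contraction, and the middle identity expresses causality. In
particular $z$ is bounded. Since $\partial_tC\ge-z$, the map $t\mapsto\sigma_t$
is uniformly continuous, and hence so are $C$ and $z$.

\medskip
\noindent{\bf Lemma 1.} {\it Consider a totally ordered family of orthogonal
projections $P$ in a real Hilbert space, such that $|Pe|$ takes every value in
$[0,1]$ for each unit vector $e$. Let $S$ be a linear contraction into the
$k$-th tensor power, with $SP=P\ok SP$ for all $P$. Then every unit vector
satisfies
\begin{equation}
\ip{Se}{e\ok}\le 2\sqrt k/p .
\label{ineq}
\end{equation}
Call $e$ extremal if equality holds. For $0<\theta\le1$ put
$e_\theta=Pe/\theta$, where $|Pe|=\theta$, and let $V$ be the closed span of
the $e_\theta$. If $e$ is extremal, then $S$ is isometric on $V$, every
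extremal vector in $V$ is of the form $\pm e_\theta$, and}
\begin{equation}
\sqrt k\,Se=e\ok+(k-1)\int_0^1e_\theta\ok\,d\theta .
\label{ext}
\end{equation}

\noindent{\it Proof.} Choose $Q_\theta$ in the family with
$|Q_\theta e|=\theta$. The vector $Q_\theta e$ does not depend on the choice,
and $\ip{Q_\theta e}{Q_{\theta'}e}=\min(\theta,\theta')^2$. We may therefore
identify $V$ with $L^2(0,1)$, sending $Q_\theta e$ to the indicator of
$[0,\theta^2]$. Elements of $V\ok$ become functions of $(a_1,\dots,a_k)$, and
$e\ok=1$. The operator $Q_\theta\ok$ multiplies these functions by
${\bf 1}_{a\le\theta^2}$, where $a=\max_ia_i$ has density $ka^{k-1}$.

Put $U_\theta=(ka^{k-1})^{-1/2}\,{\bf 1}_{a>\theta^2}$. Then
\[
Q_\theta\ok U_\theta=0,\qquad |U_\theta|^2=1-\theta^2=|e-Q_\theta e|^2,\qquad
e\ok=\sqrt k\int_0^1U_\theta\,d(\theta^{k-1}).
\]
Causality makes $SQ_\theta e$ orthogonal to $U_\theta$. By Cauchy--Schwarz,
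\[
\ip{Se}{e\ok}=\sqrt k\int_0^1\ip{S(e-Q_\theta e)}{U_\theta}\,d(\theta^{k-1})
\le\sqrt k\int_0^1(1-\theta^2)\,d(\theta^{k-1})=\frac{2\sqrt k}{p}.
\]

Equality forces $S(e-Q_\theta e)=U_\theta$ for almost every $\theta$. By
linearity and density, $Sf=(ka^{k-1})^{-1/2}f(a)$ for all $f\in V$. This map is
isometric. Taking $f=1$ gives (\ref{ext}), because
\begin{equation}
e_\theta\ok=\theta^{-k}\,{\bf 1}_{a\le\theta^2}.
\label{ind}
\end{equation}
Finally, for a unit vector $f\in V$,
\[
\ip{Sf}{f\ok}=\sqrt k\int_0^1f(a)^2\Big(\frac1{\sqrt a}\int_0^af\Big)^{k-1}da
\le\sqrt k\int_0^1f(a)^2\Big(\int_0^af^2\Big)^{\frac{k-1}2}da=\frac{2\sqrt k}p .
\]
Equality requires $f$ to be constant on $[0,a]$ for almost every $a$ with
$f(a)\ne0$. Hence $f=\pm e_\theta$ for some $\theta$. \qed

\vspace{0.5cm}

We now turn to long times, beginning with bounded time differences. To avoid
extracting subsequences, we take all limits in $n$ along a fixed free
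ultrafilter. A bounded quantity converges as $t\to\infty$ if its limit is the
same for every sequence $t_n\to\infty$.

\medskip
\noindent{\bf Lemma 2.} {\it Let $t_n\to\infty$. There are a constant $z_*$ and
a $C^1$ function $c$, with $g=-c'\ge0$, such that locally uniformly in
$\tau\ge\tau'$
\[
z(t_n+\tau)\to z_*,\qquad (C,G)(t_n+\tau,t_n+\tau')\to(c,g)(\tau-\tau').
\]
For each $L>0$, the projection of $\sigma_{t_n}$ on the closed span of
$\{\sigma_u:0\le u\le t_n-L\}$ has squared norm at most $c(2L)+o(1)$.}

\medskip
\noindent{\it Proof.} We return to finite $N$. Let $\E$ be the average over
$H$, $s(0)$ and $B$, conditioned on the event in (F3). The limits in (F2) also
hold in $\E$-mean, since the variables are bounded in $L^2$.

Given $H$, let $\rho_u$ be the density of $s(u)$ with respect to the uniform
probability measure, and put $v_u=\nabla(\log\rho_u+\beta H)$. The free energy
$\int\rho_u(\log\rho_u+\beta H)$ starts below $\beta K_0N$, stays above
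$-\beta K_0N$, and has derivative $-\int\rho_u|v_u|^2$. Hence
\[
\int_0^\infty\gamma_N^2\,du\le2\beta K_0,\qquad\mbox{where}\quad
\gamma_N(u)=\big(\E|v_u(s(u))|^2/N\big)^{1/2}.
\]
Along a subsequence, $\gamma_N$ has a weak limit $\gamma\in L^2(0,\infty)$.

Let $f_\tau(s)\in\mathbb R^N$ be the mean of $s(\tau)$ given $H$ and $s(0)=s$,
so that $\partial_\tau f_\tau={\cal L}f_\tau$ and $|f_\tau|\le\sqrt N$. Since
${\rm Ric}+\beta\,{\rm Hess}\,H\ge-\beta K_0$, the Bakry--\'Emery bound
$|\nabla e^{\tau\cal L}\psi|\le e^{\beta K_0\tau}\sup|\nabla\psi|$ holds
\cite{BGL}. Applied to linear $\psi$, it gives
$\|\nabla f_\tau\|_{op}\le e^{\beta K_0\tau}$. Put
\[
\Phi(u;\tau,\tau')=\frac1N\,\E\,(f_\tau\cdot f_{\tau'})(s(u)),\qquad
\Psi(u;\tau,\tau')=\frac1N\sum_i\E\,(\nabla f^i_\tau\cdot\nabla f^i_{\tau'})(s(u)).
\]
For smooth $\chi,\psi$, integration by parts gives
\[
\int\rho_u\,(\chi\,{\cal L}\psi+\nabla\chi\cdot\nabla\psi)
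=-\int\rho_u\,\chi\,v_u\cdot\nabla\psi .
\]
Apply this to $(\chi,\psi)=(1,f_\tau\cdot f_{\tau'})$, and to
$(f^i_{\tau'},f^i_\tau)$ summed over $i$. For $\tau,\tau'\le2L$ we get, with
constants independent of $N$ and $u$,
\[
\partial_u\Phi=O(\gamma_N),\qquad \partial_\tau\Phi=-\Psi+O(\gamma_N),\qquad
\partial_{\tau'}\Phi=-\Psi+O(\gamma_N).
\]
Integrating along three straight segments, for $t-2L\le t'\le t$,
\begin{align*}
\Phi(t;\tau,0)&\simeq\Phi(t';\tau,0),\\
\Phi(t;0,0)-\Phi(t';t-t',0)&\simeq\int_{t'}^t\Psi(u;t-u,0)\,du,\\
\Phi(t-L;L,L)&\simeq\Phi(t-2L;2L,0).
\end{align*}
The errors are $O(\int_{t-2L}^t\gamma_N)$. They vanish when $N\to\infty$ along
the subsequence and then $t\to\infty$, because $\gamma\in L^2$.

By (F2), $\Phi(u;\tau,0)\to C(u+\tau,u)$. It\^o's formula gives
$s_i(t)=f^i_t(s(0))+\sqrt2\int_0^t\nabla f^i_{t-u}(s(u))\cdot dB(u)$, and so
\[
\E\,s(t)\cdot B(t')/N=\sqrt2\int_0^{t'}\Psi(u;t-u,0)\,du .
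\]
By (F2) again, the first two relations become, as $t\to\infty$,
\begin{equation}
C(t+\tau,t)-C(t'+\tau,t')\to0,\qquad
1-C(t,t')-\int_{t'}^tG(t,u)\,du\to0 .
\label{loc}
\end{equation}
The translates of $z$ and $C$ by $t_n$ converge locally uniformly, by
equicontinuity. So do those of $G$, since by (\ref{G}) and Gronwall's lemma $G$
on a bounded window depends in a Lipschitz way on $z$ and $C$ on that window.
By (\ref{loc}) the limits of $C$ and $G$ have the stated form. The limit of
(\ref{G}) at equal times then shows that the limit of $z$ is the constant
$-g'(0)$.

Lastly, let $Y=\sum_jb_js(u_j)$ be a finite sum with $u_j\le t-L$. By the
Markov property,
\[
\big(\E\,s(t)\cdot Y/N\big)^2=\big(\E\,f_L(s(t-L))\cdot Y/N\big)^2
\le\Phi(t-L;L,L)\,\E|Y|^2/N .
\]
Let $N\to\infty$ and use the third relation. For $y=\sum_jb_j\sigma_{u_j}$ we
obtain $\ip{\sigma_t}{y}^2\le(C(t,t-2L)+o(1))\,|y|^2$, with $o(1)$ independent
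of $y$. \qed

In the limit $\Sigma=-\mu(c^k)'$. Integrating (\ref{G}) once, we recover the
FDT equation of refs.~\cite{CHS,DGM}:
\begin{equation}
g(\tau)=1-\int_0^\tau\big[z_*-\mu+\mu c^k(v)\big]\,g(\tau-v)\,dv .
\label{fdt}
\end{equation}
Let $q_*=c(\infty)$ and $\phi(y)=(1-y)^{-1}+\mu(1-y^k)$. As $\tau\to\infty$ the
right side tends to $1-(z_*-\mu+\mu q_*^k)(1-q_*)$. This must vanish, since $g$
is integrable. Also, $g\ge0$ and $c(v)\ge c(\tau)$ give $\phi(c(\tau))\ge z_*$
for $\tau>0$. Hence, as in \cite[Prop.~1.4]{DGM},
\begin{equation}
q_*<1,\qquad z_*=\phi(q_*)=\min_{q_*\le y<1}\phi(y).
\label{z}
\end{equation}

It remains to find $q_*$. Let $\cH_*$ be the Hilbert space of bounded sequences
$(f_n)$ in $\cH$, modulo null sequences, with scalar product
$\lim\ip{f_n}{f'_n}$. The sequences $(P_{u_n})$ act on $\cH_*$ as a totally
ordered family of projections. For a unit vector $e$, $|Pe|$ takes every value
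in $[0,1]$, by continuity of $P_t$. A bounded sequence $W_n\in\cH\ok$ defines
$W\in\cH_*\ok$, with $|W|\le\lim|W_n|$, through its limiting scalar products
with product tensors. If each $W_n$ is fixed by the $k$-th tensor power of an
orthogonal projection, then $W$ is fixed by that of the limiting projection. So
$S$ induces a causal contraction on $\cH_*$, and Lemma 1 applies there.

The vectors $y_\tau=(\sigma_{t_n+\tau})$ have scalar products
$c(|\tau-\tau'|)$. Since $c\to q_*$, their averages over intervals of diverging
length converge in norm to a vector $m$, with
\[
\ip m{y_\tau}=|m|^2=q_* .
\]
This is the slow part of the configuration. Expanding the squared distance
shows that the averages of $y_\tau\ok$ converge to $m\ok$. Let $\Pi_L$ be the
projection of $\cH_*$ induced by the projections in Lemma 2. Its range contains
$y_\tau$ for $\tau\le-L$, and hence $m$. Therefore
\begin{equation}
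|\Pi_Ly_0-m|^2=|\Pi_Ly_0|^2-q_*\le c(2L)-q_*\to0\qquad(L\to\infty).
\label{pred}
\end{equation}

Splitting the integral that defines $S\sigma_{t_n}$ at $t_n-L$ gives
\begin{equation}
Sy_0=\sqrt\mu\int_0^Lg(\tau)\,y_{-\tau}\ok\,d\tau+T_L .
\label{split}
\end{equation}
The tensor $T_L$ is in the range of $\Pi_L\ok$, and $|T_L|\le1$ because
$C,G\ge0$. By (\ref{pred}), $\ip{T_L}{y_0\ok-m\ok}\to0$. Consequently
\[
p\sqrt\mu\,\ip{Sy_0}{y_0\ok-m\ok}=p\mu\int_0^\infty g\,(c^k-q_*^k)\,d\tau
=\mu(1-q_*^p)-p\mu\,q_*^k(1-q_*).
\]
By (\ref{S}) and (\ref{z}), $p\sqrt\mu\,\ip{Sy_0}{y_0\ok}=\phi(q_*)-1$. Both
identities hold with any $y_\tau$ in place of $y_0$. Subtracting and averaging
over $\tau$, we find
\[
p\sqrt\mu\,\ip{Sm}{m\ok}=\frac{q_*}{1-q_*}+k\mu\,q_*^k(1-q_*).
\]
By (\ref{ineq}), the left side is at most $2\sqrt{k\mu}\,q_*^{p/2}$. This is
exactly twice the geometric mean of the two terms on the right, so
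\begin{equation}
\Bigg(\sqrt{\frac{q_*}{1-q_*}}-\sqrt{k\mu\,q_*^k(1-q_*)}\Bigg)^2\le0 .
\label{key}
\end{equation}
Thus either $q_*=0$, or $q_*$ solves the first equation in (\ref{q}) and
$e=m/\sqrt{q_*}$ is extremal.

The low temperature condition says that $\mu y^{k-1}(1-y)>1$ for some
$y\in(0,1)$, which means $\phi(y)<\phi(0)$. Moreover
$(1-y)^2\phi'(y)=1-k\mu y^{k-1}(1-y)^2$, and the subtracted term is unimodal
and vanishes at $0$ and $1$. So $\phi$ has exactly two critical points: a
strict local maximum, followed by the global minimum $q$. Condition (\ref{z})
excludes both $0$ and the maximum. Hence $q_*=q$ and $z_*=\phi(q)$ for every
sequence $t_n$.

By Gronwall's lemma, (\ref{fdt}) now determines $c$, which proves {\it ii}.
Using (\ref{q}),
\[
I^p\to\frac{\phi(q)-1}\mu=1-q^k+kq^k(1-q)=1-(1-x)q^p ,
\]
which is {\it iii}. The last $L$ units of time contribute $1-c(L)^p$ to this
limit, and {\it iv} follows.

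For {\it i}, fix $T$. For $f$ supported before $T$ we have
$|Sf|^2\le\mu T\int f^2$, so (\ref{S}) gives
$|Sf|^2\le\frac{\mu T}{2+\mu T}|f|^2$. This bound passes to the range of $P_T$
in $\cH_*$. But $e$ is extremal, so $|SP_Tm|=|P_Tm|$. Therefore $P_Tm=0$. If
$t'_n\le T$, the vector $\sigma'=(\sigma_{t'_n})$ is fixed by $P_T$ and by
every $\Pi_L$. By (\ref{pred}),
\[
\lim_n C(t_n,t'_n)=\lim_{L\to\infty}\ip{\Pi_Ly_0}{\sigma'}=\ip m{\sigma'}=0 .
\]
Since $G\le C$, this completes the proof of Theorem 1.

\vspace{0.5cm}

We next treat the aging regime, and assume (\ref{A}) from here on. Note that
$\cC,\cG\ge0$. For $\lambda>0$, define $t_n(\lambda)$ by
$h(t_n(\lambda))=\lambda h(t_n)$. Let $\sqrt q\,e(\lambda)$ be the slow part
attached to this sequence. Each $e(\lambda)$ is extremal, and $e(1)=e$. Since
$h'/h\to0$, sequences with different $\lambda$ drift infinitely far apart, and
bounded time shifts do not change the limiting ratios of $h$. Setting
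$\cC(1/\lambda)=\cC(\lambda)$, we get from (\ref{A})
\[
\ip{e(\lambda)}{e(\lambda')}=\cC(\lambda/\lambda').
\]
In particular $e(\lambda)$ is continuous in $\lambda$.

We can now compute $Se$ directly. Let $J=[\epsilon,1-\epsilon]$, and let $W_n$
be the part of $\int G(t_n,u)\,\sigma_u\ok\,du$ with $h(u)/h(t_n)\in J$. Put
$W'=q^{k/2}\int_J\cG(\lambda)\,e(\lambda)\ok\,d\lambda$. By (\ref{A}),
\[
\lim|W_n|^2=\ip W{W'}=|W'|^2=q^k\int_J\!\int_J
\cG(\lambda)\cG(\lambda')\,\cC^k(\lambda/\lambda')\,d\lambda\,d\lambda' .
\]
Here we used that the correlations converge uniformly away from the null set
$\lambda=\lambda'$, and that $q^{k/2}e(\lambda')\ok$ is a limit of averages of
the tensors $(\sigma_{t_n(\lambda')+\tau})\ok$. Hence $W=W'$.

The rest of $[0,t_n-L]$ carries a total response tending to
$c(L)-q+\int_{[0,1]\setminus J}\cG$. Letting $L\to\infty$ and $\epsilon\to0$ in
(\ref{split}) therefore gives
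\[
\frac{Sy_0}{\sqrt\mu}=\int_0^\infty g(\tau)\,y_{-\tau}\ok\,d\tau
+q^{k/2}\int_0^1\cG(\lambda)\,e(\lambda)\ok\,d\lambda .
\]
A bounded shift of $t_n$ leaves the last term unchanged. Averaging over shifts
turns $y_0$ into $m$ and the first term into $(1-q)m\ok$. We compare the result
with (\ref{ext}) and use (\ref{q}):
\begin{equation}
\int_0^1\cG(\lambda)\,e(\lambda)\ok\,d\lambda=xq\int_0^1e_\theta\ok\,d\theta .
\label{aging}
\end{equation}

Both aging functions can be read from this identity. Let
$\Lambda\subset(0,1)$ be the part of the support of $\cG\,d\lambda$ where
$\cC>0$. Pairing (\ref{aging}) with $e\ok$ shows that $\Lambda$ has positive
measure. Pairing it with $v\otimes v\otimes e^{\otimes(k-2)}$, for $v\perp V$,
gives
\[
\int_0^1\cG(\lambda)\,\cC^{k-2}(\lambda)\,\ip{e(\lambda)}v^2\,d\lambda=0 .
\]
By continuity, $e(\lambda)\in V$ for every $\lambda\in\Lambda$. This vector is
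extremal and has positive overlap with $e$, so Lemma 1 gives
$e(\lambda)=e_{\cC(\lambda)}$.

For unit vectors, write $f'\preceq f$ if $f'=Pf/|Pf|$ for some $P$ in the
family. The projections are totally ordered. Hence this relation is transitive,
overlaps multiply along its chains, and any two vectors below the same vector
are comparable. Applying the last result to the sequence $t_n(b)$ gives
$e(\lambda b)\preceq e(b)$ for all $\lambda\in\Lambda$ and $b>0$. So if
$\lambda,\lambda'\in\Lambda$ and $\cC(\lambda)\le\cC(\lambda')$, then
$e(\lambda b)\preceq e(\lambda'b)$ for all $b$. Iterating, with
$\omega=\lambda/\lambda'$,
\[
\cC(\omega^j)=\cC(\omega)^j\qquad(j=1,2,\dots).
\]
The same then holds for $1/\omega$. By Steinhaus's theorem, the ratios of a set
of positive measure fill a neighbourhood of $1$. Fix $\omega<1$ near $1$ and
write $\cC(\omega)=\omega^\nu$, with $\nu\ge0$. Then $\cC(\lambda)=\lambda^\nu$
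at all positive rational powers of $\omega$, and by continuity on $(0,1]$.

Finally, by (\ref{ind}), the tensor $\int e_\theta\ok\,\pi(d\theta)$ determines
a finite measure $\pi$ on $(0,1]$. So (\ref{aging}) says that the image of
$\cG\,d\lambda$ under $\lambda\mapsto\lambda^\nu$ is $xq\,d\theta$. This forces
$\nu>0$ and $\cG=xq\,\cC'$, and proves {\it v}.

Splitting once more at $t-L$, we deduce from {\it ii}, {\it v} and (\ref{A})
that for continuous $\psi$
\begin{equation}
\int_0^tG(t,u)\,\psi\Big(C(t,u),\frac{h(u)}{h(t)}\Big)du\to
\int_q^1\psi(y,1)\,dy+xq\int_0^1\psi(q\lambda^\nu,\lambda)\,d(\lambda^\nu).
\label{all}
\end{equation}
The choice $\psi=ry^{r-1}$ gives $I^r\to1-(1-x)q^r$, which is {\it vii}.

\vspace{0.5cm}

There remains the magnetization. It obeys $M'=-zM+\int_0^t\Sigma M$, and is
therefore positive. We compare it with $w=h^{-\alpha}$, for $0<\alpha<k\nu$.
By (\ref{all}) and (\ref{q}), for $0<\epsilon<1$,
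\[
\Gamma(t)\equiv-z(t)+\int_{h^{-1}(\epsilon h(t))}^t\Sigma(t,u)\frac{w(u)}{w(t)}\,du
\to\frac{1}{1-q}\Big[\frac{(k-1)\nu}{k\nu-\alpha}\,(1-\epsilon^{k\nu-\alpha})-1\Big].
\]
At $\epsilon=0$ the right side has the sign of $\alpha-\nu$.

Let $\alpha>\nu$. Choose $\epsilon$ and $t_1$ so that $\Gamma(t)>0$ and
$\epsilon h(t)\ge h(1)$ for $t\ge t_1$. Take $A>0$ with $M>Aw$ on $[1,t_1]$. At
a first later time with $M=Aw$ we would have $M'\ge\Gamma Aw>0\ge Aw'$, which
is impossible. So $M>Aw$ for all $t\ge1$.

Let $\alpha<\nu$, and call $-5\kappa$ the right side at $\epsilon=0$. By
(\ref{A}) and {\it v}, we can choose $\epsilon$ and $t_0>0$ so that, for
$t\ge t_0$,
\[
\Gamma\le-4\kappa,\qquad w'\ge-\kappa w,\qquad
\Sigma(t,u)\le\kappa^2G(t,u)\ \mbox{ if }\ h(u)\le\epsilon h(t).
\]
With $Y(t)=\kappa\int_{t_0}^tG(t,u)w(u)\,du$, this gives
\[
-zw+\int_{t_0}^t\Sigma w\le-4\kappa w+\kappa Y,\qquad
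Y'=-zY+\int_{t_0}^t\Sigma Y+\kappa w .
\]
At a first time with $Y=w$ we would have $Y'\le-2\kappa w<w'$, which is
impossible. So $Y<w$, and $-zw+\int_{t_0}^t\Sigma w\le-3\kappa w$ for all
$t\ge t_0$. By (\ref{pos}) and {\it i}, there is $t_1\ge t_0$ such that
\[
\int_0^{t_0}\Sigma(t,u)M(u)\,du\le k\mu\,M(t)\int_0^{t_0}C^{k-1}(t,u)\,du
\le\kappa M(t)\qquad(t\ge t_1).
\]
Take $A$ with $M<Aw$ on $[t_0,t_1]$. At a first later time with $M=Aw$ we would
have $M'\le-2\kappa Aw<Aw'$, again impossible. Letting $\alpha\to\nu$ from both
sides proves {\it vi}, and with it Theorem 2.

\vspace{0.5cm}

The resulting picture is the following. The free energy available per spin is
finite, so the fast motion comes to equilibrium around a slow vector $m$. To
sustain this equilibrium, $m$ must lie at least as deep as the threshold, and
causality allows it to lie no deeper. It is therefore extremal, and an extremal
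vector keeps no component from any bounded interval of time. The coefficient
$k-1=p-2$ in (\ref{ext}) is the origin of the ratio $x$. The inequality sees
only the order of times, so it cannot select the clock $h$ or the exponent
$\nu$. That problem, and the proof of (\ref{A}), remain open.

\end{document}
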